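# On the Need for Adaptive Stepsizes in Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of Model-Agnostic Meta-Learning (MAML) has an unbounded smoothness parameter, and its convergence theory therefore scales the outer stepsize by an estimated gradient norm. We determine when this is needed. For $m$ inner steps of size $\alpha$ on $L$-smooth nonconvex losses, a constant outer stepsize that does not depend on the initialization attains the adaptive rate whenever $\alpha L<\sin(\pi/4m)$. If the inner and outer losses may differ, this threshold is exact: the best constant stepsize needs $\Theta(\Delta/\epsilon^2)$ iterations below it, $\Theta(\Delta^{5/4}/\epsilon^2)$ at it, and $\Theta(\Delta^{3/2}/\epsilon^2)$ above it, where $\Delta$ is the initial gap. If the losses coincide, the same threshold is exact for monotone descent, and attracting cycles appear within a factor of two of it. We extend the constant-stepsize guarantee to Hessian-free MAML. We also show that the published guarantee for that method fails with its prescribed finite-difference radius.

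## 1 Introduction

Meta-learning uses past tasks to prepare a model that can be fitted to a new task with little data. MAML (Finn et al., 2017) does so by learning an initialization. A task $i\sim p$ has an inner loss $f_i$, on which we take $m$ gradient steps, and an outer loss $h_i$, on which the result is scored:

$$\min_{w\in\mathbb R^d}F(w):=\mathbb E_{i\sim p}\big[h_i(T_i^m(w))\big],\qquad T_i(w):=w-\alpha\nabla f_i(w).\tag{1}$$

The two losses coincide when both are population risks. They differ when each task comes with fixed training and validation sets.

Fallah, Mokhtari and Ozdaglar (2020a) gave the first nonconvex convergence theory for (1), with $m=1$ and $h_i=f_i$. They observed that $F$ need not be smooth, even when every $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Their bound on its local smoothness is $4L+2\rho\alpha\,\mathbb E\|\nabla f_i(w)\|$. They therefore estimate this quantity from an extra batch of tasks at every iteration and divide the outer stepsize by the estimate.

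*Does the algorithm need this adaptive stepsize, or only the proof?*

For general functions whose smoothness grows with the gradient, the algorithm does need it (Zhang et al., 2020). For MAML, the answer depends on the inner stepsize. Suppose that the eigenvalues of every $\nabla^2f_i$ lie in $[\mu,L]$, where $\mu=-L$ covers all $L$-smooth losses. Define

$$\theta:=m\arcsin\frac{\alpha(L-\mu)}{2-\alpha(L+\mu)}.\tag{2}$$

This bounds the angle through which backpropagation over the inner loop can turn a vector. The transition occurs at $\theta=\pi/4$. For $\mu=-L$ this means $\alpha L=\sin(\pi/4m)$, which is $1/\sqrt2$ for one inner step.

| Regime | Largest safe constant stepsize | Iterations, best constant stepsize | Iterations, adaptive stepsize |
|---|---|---|---|
| $\theta<\pi/4$ | $\Theta(1)$ | $\Theta(\Delta/\epsilon^2)$ | $O(\Delta/\epsilon^2)$ |
| $\theta=\pi/4$ | $\Theta(\Delta^{-1/4})$ | $\Theta(\Delta^{5/4}/\epsilon^2)$ | $O(\Delta/\epsilon^2)$ |
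| $\theta>\pi/4$ | $\Theta(\Delta^{-1/2})$ | $\Theta(\Delta^{3/2}/\epsilon^2)$ | $O(\Delta/\epsilon^2)$ if $\theta<\pi/2$ |

**Table 1.** Worst-case cost of reaching $\|\nabla F\|\le\epsilon$ in (1) with exact gradients, for a large initial gap $\Delta$. The condition $\theta<\pi/2$ always holds for $m=1$.

### 1.1 Our contributions

We first show that stochastic MAML converges with a constant stepsize when $\theta<\pi/4$ (Theorem 4.7). The stepsize does not depend on the initial point, and no gradient bound is assumed. This range contains the inner stepsizes allowed in the convergence theorems of Fallah et al. (2020a), and it recovers their iteration bound.

We then prove the matching bounds in Table 1 (Theorems 4.9 and 4.10). The lower bounds come from attracting periodic orbits for a single noiseless task.

For identical losses, $\theta=\pi/4$ is still the exact threshold for $F$ to decrease at every step. Arbitrarily small constant stepsizes can cycle when $\theta\ge\pi/2$, or when $m=1$ and $\alpha L\ge0.97$ (Theorem 4.11). In this special case we do not determine the exact threshold for convergence.

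Finally, we treat Hessian-free MAML (HF-MAML). A small finite-difference radius gives the same guarantee as MAML. The radius prescribed by Fallah et al. (2020a) can leave an error of order $\alpha L\sigma$, where $\sigma$ measures task heterogeneity. This contradicts their Theorem 5.17 (Theorem 4.13).

## 2 Related Work

The analysis of Fallah et al. (2020a) requires $\alpha L\le1/6$. Ji et al. (2022) extend it to $m$ steps, for $\alpha L<2^{1/2m}-1$, and keep the adaptive stepsize. Both ranges lie below our threshold. Chayti and Jaggi (2024) prove gradient-dependent smoothness for a bilevel form of MAML and use it to motivate clipping.

Constant stepsizes have been analyzed under bounded gradients, which make $F$ globally smooth (Finn et al., 2019; Fallah et al., 2020b). For strongly convex tasks, Xu et al. (2021) deal with the region of large gradients by first minimizing the average loss. Mishchenko et al. (2023) analyze first-order MAML with a constant stepsize, up to an error floor.

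Under general gradient-dependent smoothness, Li et al. (2023) obtain convergence with a constant stepsize that shrinks with the initial gap. Our upper bound for $\theta>\pi/4$ follows their sublevel-set argument. To our knowledge, the other two regimes and the lower bounds for MAML are new.

Our counterexamples borrow from the work of Goujaud et al. (2023) on the heavy-ball method. From it we take cycles on roots of unity, symmetrization by cyclic shifts, and the use of smoothing and rescaling to obtain Lipschitz Hessians. We combine these with the extension theorem of Wells (1973).

## 3 MAML Algorithm

At iteration $k$, MAML draws $B$ independent tasks. For each task it sets $u_0=w_k$ and $u_{j+1}=u_j-\alpha\tilde\nabla f_i(u_j)$, and computes

$$\tilde g_i=\big(I-\alpha\tilde\nabla^2f_i(u_0)\big)\cdots\big(I-\alpha\tilde\nabla^2f_i(u_{m-1})\big)\tilde\nabla h_i(u_m).$$

Every derivative with a tilde is an average over a fresh batch. The batch sizes are $D_{in}$ for inner gradients, $D_h$ for Hessians, and $D_o$ for the outer gradient. With a constant stepsize $\beta$, the update is

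$$w_{k+1}=w_k-\frac\beta B\sum_i\tilde g_i.$$

*Exact MAML* is the iteration $w_{k+1}=w_k-\beta\nabla F(w_k)$. The two agree for a single noiseless task.

**HF-MAML.** Let $m=1$ and $v=\tilde\nabla h_i(u_1)$. HF-MAML with radius $r$ replaces $\tilde\nabla^2f_i(w_k)v$ by

$$\frac{\|v\|}{2r}\Big[\tilde\nabla f_i\Big(w_k+\frac{rv}{\|v\|}\Big)-\tilde\nabla f_i\Big(w_k-\frac{rv}{\|v\|}\Big)\Big],\tag{3}$$

or by zero if $v=0$. Both gradients use the same batch of size $D_h$. Fallah et al. (2020a) prescribe $r=1/(6\rho\alpha)$.

## 4 Theoretical Results

Write $f=\mathbb Ef_i$, $h=\mathbb Eh_i$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. When $\mu=-L$ and $h_i=f_i$, the following conditions on the losses are those of Fallah et al. (2020a).

**Assumption 4.1.** $F(w_0)-\inf F\le\Delta<\infty$.

**Assumption 4.2.** We have $-L\le\mu<L$ and $0<\alpha<1/L$. Every $\nabla^2f_i$ is $\rho$-Lipschitz and satisfies $\mu I\preceq\nabla^2f_i\preceq LI$. Every $\nabla h_i$ is $L$-Lipschitz.

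**Assumption 4.3.** At every $w$, both $\|\nabla f_i(w)-\nabla f(w)\|_{L^2}$ and $\|\nabla h_i(w)-\nabla h(w)\|_{L^2}$ are at most $\sigma$.

**Assumption 4.4.** The sampled inner losses are twice continuously differentiable. For every task and point, the one-sample gradients of $f_i$ and $h_i$ are unbiased with mean squared error at most $\tilde\sigma^2$. The one-sample Hessian of $f_i$ is unbiased with mean squared error at most $\sigma_H^2$.

### 4.1 Challenges in analyzing a constant stepsize

**(I) There is no uniform quadratic upper bound.** Let $J_i(w)$ be the Jacobian of $T_i^m$ and let $G_i(w)=\nabla h_i(T_i^m(w))$, so that $\nabla F=\mathbb E[J_i^\top G_i]$. When the gradient is large, one outer step can change $J_i$ completely. However, $J_i^\top$ always turns vectors by at most $\theta$. Two consecutive gradients of $F$ therefore make an angle of at most about $2\theta$, and descent only requires this angle to be acute.

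To make this precise, let $T(w)=w-\alpha\nabla f(w)$ and define

$$G(w)=\nabla h(T^m(w)),\qquad Z(u,w)=\mathbb E[J_i(u)^\top G_i(w)],$$

$$P=(1+\alpha L)^m,\qquad q=(1-\alpha L)^m,\qquad\sigma_m=(1+m\alpha LP)\sigma,$$

$$\Lambda(w)=P^2\big(L+m\alpha\rho\,\mathbb E\|G_i(w)\|\big).$$

**Lemma 4.5.** Under Assumptions 4.2 and 4.3, the following hold for all $u,w$, with $G=G(w)$:

$$\|G_i(w)-G\|_{L^2}\le\sigma_m,\qquad\|Z(u,w)\|\le P(\|G\|+\sigma_m),\tag{4}$$

$$\|\nabla F(u)-Z(u,w)\|\le LP^2\|u-w\|,\qquad\|\nabla F(u)-\nabla F(w)\|\le\Lambda(w)\|u-w\|,\tag{5}$$

$$\|\nabla F(w)\|\ge q\cos\theta\,\|G\|-P\sigma_m\qquad\text{if }\theta\le\pi/2,\tag{6}$$

$$\langle Z(u,w),\nabla F(w)\rangle\ge q^2\cos2\theta\,\|G\|^2-P^2\sigma_m(2\|G\|+\sigma_m)\qquad\text{if }\theta\le\pi/4.\tag{7}$$

Inequality (7) involves neither $\rho$ nor $\|u-w\|$. We use it for large gradients, and the smoothness bound $\Lambda(w)$ for small ones.

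**(II) A sharp counterexample must use the angle twice.** The Hessians at the iterates turn the outer gradient into the step. The Hessians between the iterates turn that step into the displacement of the adapted point. We need to choose these two families separately, without leaving the interval $[\mu,L]$. The next lemma allows this, and we refer to its use as *planting* the matrices $H_j$ in $\bar f$.

**Lemma 4.6.** Let $\lambda=(L+\mu)/2$ and $0<\delta\le(L-\mu)/2$. Suppose that $x\mapsto\nabla\bar f(x)-\lambda x$ is $((L-\mu)/2-\delta)$-Lipschitz on $\mathbb R^d$. Take finitely many points $x_j$ at mutual distance at least $\ell$, symmetric matrices $\mu I\preceq H_j\preceq LI$, and a radius

$$0<r\le\frac{\delta\ell}{100(L-\mu)}.$$

There is a smooth $f$ with the following properties:

1. $\mu I\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $C_d(L-\mu)/r$-Lipschitz, where $C_d$ depends only on $d$.
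2. $\nabla f(x)=\nabla\bar f(x_j)+H_j(x-x_j)$ whenever $\|x-x_j\|\le r$.
3. $|f(x_j)-\bar f(x_j)|\le(L-\mu)r^2$, and $f(x)-\frac\lambda2\|x\|^2$ has compact support.

### 4.2 Convergence of MAML below the threshold

Set

$$\zeta=\frac{m(m-1)\alpha^2\rho\tilde\sigma}{\sqrt{D_{in}}},\qquad b=\frac{\tilde\sigma}{\sqrt{D_{in}}}+\zeta\sigma,$$

$$\nu^2=\frac{\sigma^2}B+\frac{\tilde\sigma^2}{BD_o}+b^2,\qquad\bar L=L+m\alpha\rho(\sigma+\nu).$$

Note that $\zeta=0$ for one inner step.

**Theorem 4.7.** Suppose that Assumptions 4.1–4.4 hold and $\theta<\pi/4$. There are $c,C>0$, depending only on an upper bound for $m\alpha L$ and a positive lower bound for $q^2\cos2\theta$, with the following property. If $B\ge C$, $D_h\ge m\alpha^2\sigma_H^2$, $\zeta\le c$ and $\beta\le c/\bar L$, then

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(w_k)\|^2\le C\Big(\frac\Delta{\beta K}+\beta\bar L\nu^2+b^2\Big).\tag{8}$$

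Moreover, for every $w$ and every $0<\beta\le c/(L+m\alpha\rho\sigma)$,

$$F(w-\beta\nabla F(w))\le F(w)-c\beta\|\nabla F(w)\|^2.\tag{9}$$

**Corollary 4.8.** Let $m=1$, $\alpha L\le0.7$ and $D_h\ge\alpha^2\sigma_H^2$. Suppose that $B\ge C(1+\sigma^2/\epsilon^2)$ and $D_{in},BD_o\ge C\tilde\sigma^2/\epsilon^2$ for a sufficiently large absolute constant $C$. With $\beta=c/\bar L$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F\|\le\epsilon$ after

$$O\Big(\frac{\Delta\,(L+\rho\alpha(\sigma+\epsilon))}{\epsilon^2}\Big)$$

iterations.

This is the iteration bound that Fallah et al. (2020a) obtain with their adaptive stepsize. The constant stepsize can also be much faster. With exact gradients, their rule moves a distance of at most $1/(6\rho\alpha)$ per iteration. For one strongly convex task with $h=f$, its cost is therefore at least linear in the initial distance to the minimizer. The cost of a constant stepsize is logarithmic in that distance, by (9) and the bound $\|\nabla F\|^2\ge2\mu q^2(F-\min F)$.

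### 4.3 MAML at and above the threshold

Fix $m,\alpha,\mu,L$, $\rho>0$ and $\sigma\ge0$. Constants in this subsection may depend on these parameters, but not on $d$, $\Delta$, $\epsilon$ or $\beta$. Put

$$\kappa=1-\frac{\alpha(L+\mu)}2,\qquad\beta_{\max}=\frac2{L\kappa^{2m}},\qquad s=\begin{cases}0,&\theta<\pi/4,\\1/4,&\theta=\pi/4,\\1/2,&\theta>\pi/4.\end{cases}$$

Stepsizes of at least $\beta_{\max}$ already fail on quadratic losses.

**Theorem 4.9.** Let $\theta\ge\pi/4$, let $\Delta$ be sufficiently large, and let $C\Delta^{-s}\le\beta\le\beta_{\max}$. There are a single task on $\mathbb R^5$ and a point $w_0$, satisfying Assumptions 4.1–4.3, such that exact MAML follows an attracting periodic orbit on which $\|\nabla F\|\ge2$.

To measure the resulting cost, define

$$K^*(\Delta,\epsilon)=\inf_{\beta>0}\ \sup\ \inf\{k:\|\nabla F(w_k)\|\le\epsilon\}.$$

The iterates are those of exact MAML, and the supremum is over all dimensions, tasks and initial points satisfying Assumptions 4.1–4.3. Thus $\beta$ may be tuned to every parameter, including $\Delta$ and $\epsilon$.

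**Theorem 4.10.** For all sufficiently large $\Delta$ and all $0<\epsilon\le1$,

$$K^*(\Delta,\epsilon)=\Theta\big(\Delta^{1+s}/\epsilon^2\big).$$

This rate is attained by $\beta=c\Delta^{-s}$. If $\theta<\pi/2$, the adaptive stepsize $1/\Lambda(w_k)$ needs only $O(\Delta/\epsilon^2)$ iterations.

### 4.4 The case of identical losses

Theorem 4.9 uses different inner and outer losses. We now require them to be equal.

**Theorem 4.11.** Fix $m,\alpha,\mu,L$ and $\rho>0$. In each case below, and for every sufficiently small $\beta>0$, there is a single task with $h=f$, bounded below and satisfying Assumption 4.2, that has the stated property.

(a) If $\theta>\pi/4$, some step of exact MAML increases $F$.

(b) If $\theta\ge\pi/2$, exact MAML has a nonconstant attracting periodic orbit.

(c) If $m=1$, $\mu=-L$ and $\alpha L\ge0.97$, exact MAML has a nonconstant attracting periodic orbit.

Part (a) shows that the threshold for (9) is sharp for the original objective of Fallah et al. (2020a). Part (b) includes strongly convex tasks with condition number arbitrarily close to one, once $m$ is large enough.

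**Remark 4.12.** For identical losses, convergence can outlast monotone descent. Take one task, $m=1$ and $\mu=-L$, and let $M$ be the Moreau envelope of $f$ with parameter $\alpha$. Mishchenko et al. (2023, Lemmas 1 and 2) show that $M$ is $L/(1-\alpha L)$-smooth and that $\|G-\nabla M\|\le(\alpha L)^2\|\nabla M\|$. Hence $\nabla F$ and $\nabla M$ have comparable norms, and their angle is at most $\arcsin(\alpha L)+\arcsin(\alpha^2L^2)$. This is acute for $\alpha L\le0.78$. In that range a small constant stepsize decreases $M$ by a multiple of $\|\nabla F\|^2$, and $M\ge\inf f$, so $\nabla F(w_k)\to0$.

### 4.5 Convergence of HF-MAML

**Theorem 4.13.** Let $m=1$.

(a) Bound (8) holds for HF-MAML under the hypotheses of Theorem 4.7, after redefining

$$\zeta=\alpha\rho r,\qquad b=\tilde\sigma/\sqrt{D_{in}}+\zeta(\sigma+\tilde\sigma).$$

(b) Let $L,\rho,\sigma,r>0$ and $0<\alpha<1/L$. There are three noiseless, strongly convex tasks on $\mathbb R^2$, with $h_i=f_i$ and satisfying Assumptions 4.2–4.4 for $\mu=L/4$, with the following property. For every $K$ and every uniformly bounded stepsize rule, HF-MAML started at $0$ satisfies

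$$\liminf_{B\to\infty}\ \mathbb E\min_{k\le K}\|\nabla F(w_k)\|\ge c\,\alpha\sigma\min\{L,\rho r\},$$

where $c>0$ is absolute.

By (a), accuracy $\epsilon$ is available once $\alpha\rho r\le c\min\{1,\epsilon/(\sigma+\tilde\sigma)\}$. A radius-dependent upper bound under bounded gradients appears in Fallah et al. (2020b).

For $r=1/(6\rho\alpha)$ and $\alpha L\le1/6$, the lower bound in (b) is $c\alpha L\sigma$. Theorem 5.17 of Fallah et al. (2020a) asserts accuracy $\epsilon+O(\sigma/\sqrt B)$ in this setting, within a number of iterations bounded independently of $B$. That theorem is therefore false as stated. Its proof replaces $\mathbb E_i\|J_i^\top G_i\|$ by $\|\mathbb E_iJ_i^\top G_i\|$ when bounding the finite-difference error.

Our three tasks have a common Hessian, so $\nabla F=(I-\alpha\nabla^2f)\mathbb EG_i$. First-order MAML follows $\mathbb EG_i$, and its fixed points here are exactly the stationary points of $F$. In this example the finite-difference correction introduces an error that first-order MAML does not have.

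## 5 Conclusion

In the range covered by the original convergence theory, MAML needs no adaptive stepsize. For problem (1), a stepsize independent of the initialization exists exactly when $\theta<\pi/4$, and we have found the cost of a constant stepsize in all three regimes. For identical losses, the exact convergence threshold remains open. We have also not treated stepsize schedules that vary in time but are fixed in advance.

# Appendix

## A Intermediate results

Throughout, $\lambda=(L+\mu)/2\ge0$ and $\kappa=1-\alpha\lambda$. For a symmetric $H$, the condition $\mu I\preceq H\preceq LI$ is equivalent to

$$\|(I-\alpha H)-\kappa I\|\le\kappa\sin(\theta/m).$$

We call such an $H$ *admissible*. Part (i) below is the geometric form of the Kantorovich inequality.

**Lemma A.1.** Let $v\ne0$.

(i) As $H$ ranges over admissible matrices, $(I-\alpha H)v$ ranges over the ball with center $\kappa v$ and radius $\kappa\sin(\theta/m)\|v\|$. In particular, its angle with $v$ is at most $\theta/m$.

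(ii) Let $n$ be a unit vector at angle $\psi\le\theta$ from $v$, with $\psi<\pi$. There is a product of $m$ factors $I-\alpha H_j$ that maps $v$ to $(\kappa\cos(\psi/m))^m\|v\|n$. The $H_j$ are symmetric with spectra in $[\mu+\delta_\psi,L-\delta_\psi]$, where

$$\delta_\psi=\frac\kappa\alpha\big(\sin(\theta/m)-\sin(\psi/m)\big).$$

*Proof.* Any vector $y$ is the image of $v$ under a symmetric matrix of norm $\|y\|/\|v\|$, namely a multiple of a reflection or of the identity. This gives (i).

For (ii), rotate $v$ toward $n$ by $\psi/m$ and multiply by $\kappa\cos(\psi/m)$. The result is at distance $\kappa\sin(\psi/m)\|v\|$ from $\kappa v$, so it is produced by one factor of the stated kind. Repeat $m$ times. ∎

**Theorem A.2** (Wells, 1973; see also Azagra et al., 2018). Let $M>0$, and prescribe values $a_x$ and gradients $g_x$ on a set $E\subset\mathbb R^d$. They extend to a function on $\mathbb R^d$ with $M$-Lipschitz gradient if and only if, for all $x,y\in E$,

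$$W_M(x,y):=a_x-a_y+\tfrac12\langle g_x+g_y,y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g_x-g_y\|^2\ge0.$$

## B Proof of Lemma 4.5

The Jacobian $J_i$ is a product of $m$ factors $I-\alpha H$ with admissible $H$, so its singular values lie in $[q,P]$. Thus $G_i$ is $LP$-Lipschitz. Changing one factor at a time shows that $J_i$ is $m\alpha\rho P^2$-Lipschitz. Since $Z(w,w)=\nabla F(w)$, these facts give (5).

Assumption 4.3, applied at the deterministic point $T^jw$, gives

$$\|T_i^{j+1}w-T^{j+1}w\|_{L^2}\le(1+\alpha L)\|T_i^jw-T^jw\|_{L^2}+\alpha\sigma.$$

Consequently,

$$\|T_i^mw-T^mw\|_{L^2}\le m\alpha P\sigma.\tag{10}$$

Smoothness of $h_i$ and Assumption 4.3 at $T^mw$ now give (4).

Let $Y(u)=\mathbb E[J_i(u)^\top G]$. Then $\|Y(u)\|\le P\|G\|$ and $\|Z(u,w)-Y(u)\|\le P\sigma_m$. By Lemma A.1, every vector $J_i(u)^\top G$ has length at least $q\|G\|$ and makes an angle of at most $\theta$ with $G$.

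For $\theta\le\pi/2$ this gives $\langle Y(w),G\rangle\ge q\cos\theta\,\|G\|^2$, which proves (6). Any two of these vectors, for any tasks and points, make an angle of at most $2\theta$. For $\theta\le\pi/4$, averaging over two independent tasks gives $\langle Y(u),Y(w)\rangle\ge q^2\cos2\theta\,\|G\|^2$. Replacing $Y$ by $Z$ proves (7). ∎

## C Proof of Lemma 4.6

Subtract $\frac\lambda2\|x\|^2$ and divide by $(L-\mu)/2$. We may then assume that $\mu=-1$, $L=1$, $\nabla\bar f$ is $(1-\delta)$-Lipschitz, and $r':=2r\le\delta\ell/100$.

For the values and gradients of $\bar f$, Theorem A.2 gives

$$W_1(x,y)\ge\tfrac\delta4\|x-y\|^2.$$

If $\delta=1$, this is immediate because $\bar f$ is affine.

On the ball of radius $r'$ about $x_j$, prescribe instead the quadratic that has Hessian $H_j$ and agrees with $\bar f$ to first order at $x_j$. This changes values by at most $r'^2$ and gradients by at most $2r'$.

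Pairs within one ball satisfy $W_1\ge0$, since $\|H_j\|\le1$. Pairs in different balls have distance $t\ge\ell/2$, so $r'\le\delta t/50$. For them, $W_1$ changes by at most

$$4r't+6r'^2\le10r't\le\delta t^2/5,$$

and hence stays nonnegative.

Also prescribe value and gradient zero outside a very large ball. Pairs in that region have $W_1\ge0$. Mixed pairs have $W_1\ge t^2/4-O(t+1)\ge0$. Theorem A.2 now gives a compactly supported extension with $1$-Lipschitz gradient.

Convolve it with a smooth radial probability density supported in the ball of radius $r$. The Hessian still has norm at most one, and it is $C_d/r$-Lipschitz. The affine gradient is unchanged within distance $r$ of $x_j$, and the value at $x_j$ changes by at most $r^2/2$. Undoing the normalization completes the proof. ∎

## D Proof of Theorem 4.7

Condition on the current iterate $w$. Write $g=\nabla F(w)$, let $\tilde g$ be the averaged MAML direction, and put $e=\tilde g-g$. By (4) and (6),

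$$\|G_i(w)\|_{L^2}\le C(\|g\|+\sigma).\tag{11}$$

**Moments.** Fix a task. The recursion that proves (10) gives

$$\|u_j-T_i^jw\|_{L^2}\le\xi:=m\alpha P\tilde\sigma/\sqrt{D_{in}},$$

with no error at $j=0$. Given the inner path, the mean of $\tilde g_i$ is $\tilde J^\top\nabla h_i(u_m)$, where $\tilde J$ is formed from the exact Hessians along that path. Its difference from $J_i^\top G_i$ is

$$\tilde J^\top(\nabla h_i(u_m)-G_i)+(\tilde J-J_i)^\top G_i.$$

The expected norm of this difference is at most $PL\xi+(m-1)\alpha\rho P\xi\|G_i\|$.

Each sampled Hessian factor multiplies the second moment of the vector it acts on by at most

$$(1+\alpha L)^2+\alpha^2\sigma_H^2/D_h\le(1+\alpha L)^2(1+1/m).$$

Therefore $\mathbb E[\|\tilde g_i\|^2\mid i]\le C(\|G_i\|^2+L^2\xi^2+\tilde\sigma^2/D_o)$. Average over $B$ independent tasks and use (11). With $\tau=\zeta+B^{-1/2}$, we obtain

$$\|\mathbb Ee\|\le C_0(\tau\|g\|+b),\qquad\|e\|_{L^2}\le C_0(\tau\|g\|+\nu).\tag{12}$$

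We now distinguish two cases, using a large constant $A$.

**Large gradient: $\|g\|\ge A(\sigma+\nu)$.** For sufficiently large $A$, (4) and (6) show that $\|G\|$ and $\|g\|$ are comparable and that $\sigma_m\le C\|G\|/A$. By (4) and (7), for every $u$,

$$\langle Z(u,w),g\rangle\ge c_1\|g\|^2,\qquad\|Z(u,w)\|\le C_1\|g\|,$$

where $c_1$ and $C_1$ do not depend on $A$. These bounds also apply to the random point $u=w-t\tilde g$. With (5), they give, for $0\le t\le\beta$,

$$\langle\nabla F(w-t\tilde g),\tilde g\rangle\ge c_1\|g\|^2-C_1\|g\|\|e\|-LP^2\beta\|\tilde g\|^2.$$

By (12), $\|e\|_{L^2}\le C_0(\tau+1/A)\|g\|$. Fix $A$ large, and then require $\tau$ and $\beta L$ to be small. Integrating in $t$ yields

$$\mathbb EF(w-\beta\tilde g)\le F(w)-\tfrac12c_1\beta\|g\|^2.$$

**Small gradient: $\|g\|<A(\sigma+\nu)$.** Now (11) gives $\Lambda(w)\le C\bar L$. By (5) and (12),

$$\begin{aligned}\mathbb EF(w-\beta\tilde g)&\le F(w)-\beta\|g\|^2+C_0\beta\|g\|(\tau\|g\|+b)+C\bar L\beta^2(\|g\|^2+\nu^2)\\&\le F(w)-\tfrac12\beta\|g\|^2+C\beta b^2+C\bar L\beta^2\nu^2,\end{aligned}$$

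provided that $\tau$ and $\beta\bar L$ are small.

Summing over iterations proves (8). The same argument with $e=0$ and $\tau=b=\nu=0$ proves (9). ∎

## E Proof of Theorem 4.9

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, with the real inner product, and write $x=(y,z)$. Let $N$ be a large integer, $\omega=e^{2\pi\mathrm i/N}$, and $A$ a large constant. Set

$$(\psi,R)=\begin{cases}(\pi/4,\ AN),&\theta>\pi/4,\\(\pi/4-1/N,\ AN^2),&\theta=\pi/4.\end{cases}$$

Put $\delta=\delta_\psi$ and $\ell=qR/N$. We have $\delta\ge c$ in the first case and $\delta\ge c/N$ in the second. In both cases,

$$\delta\ell\ge cA.\tag{13}$$

**Step 1: the inner paths.** Let $v_0=(1,0)$. Lemma A.1 gives real symmetric $2\times2$ matrices $H_j$, with spectra in $[\mu+\delta,L-\delta]$, such that the recursion $v_{j+1}=(I-\alpha H_j)v_j$ ends at a vector $v_m$ of polar angle $\psi$. All $\|v_j\|$ lie in $[q,P]$.

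Consider $f_0(x)=\frac\lambda2\|x\|^2-Mz$. Its gradient steps from the origin are points $o_j=(0,z_j)$ with $z_{j+1}-z_j=\alpha M\kappa^j$. For sufficiently large $M$, we can apply Lemma 4.6 with the interval $[\mu+\delta,L-\delta]$ and radius $PR$. Plant $\operatorname{diag}(H_j,\lambda)$ at $o_j$ for $j<m$, where $H_j$ acts on $\mathbb C^2$, and call the result $f_1$.

A gradient step on $f_1$ maps

$$x_{k,j}:=o_j+(R\omega^kv_j,0)$$

to $x_{k,j+1}$. For $0\le k<N$ and $0\le j\le m$, these points are at mutual distance at least $\ell$, again for large $M$. Our orbit will be $w_k=x_{k,0}$.

**Step 2: the inner loss.** Let

$$n=\frac{(1,-1)}{\sqrt2},\qquad\eta=\frac{1-\omega}{|1-\omega|}=-\mathrm ie^{\pi\mathrm i/N},\qquad\Gamma_k=(R\eta\omega^kn,0).$$

Since $w_k-w_{k+1}=|1-\omega|(R\eta\omega^kv_0,0)$, the angle between $\Gamma_k$ and $w_k-w_{k+1}$ is $\pi/4\le\theta$. Lemma A.1 gives admissible matrices $H_{k,j}$ such that

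$$(I-\alpha H_{k,0})\cdots(I-\alpha H_{k,m-1})\Gamma_k=\frac{w_k-w_{k+1}}{\beta_N},\qquad\beta_N=\frac{|1-\omega|}{(\kappa\cos(\pi/4m))^m}.\tag{14}$$

Here $\beta_N=\Theta(1/N)$. Plant $H_{k,j}$ in $f_1$ at $x_{k,j}$ for $j<m$, using the interval $[\mu,L]$ and the largest permitted radius. By (13), the resulting $f$ has a $\rho$-Lipschitz Hessian once $A$ is large. Its inner paths from the $w_k$ are unchanged.

**Step 3: the outer loss.** We need gradient $\Gamma_k$ at $x_{k,m}$. Let $n'$ be the projection of $n$ onto $v_m^\perp\subset\mathbb R^2$. Then $\|n-n'\|=\cos(\psi+\pi/4)\le1/N$. The quadratic form

$$Q(y,z)=-\frac{\operatorname{Im}\big(\overline{v_m^\top y}\cdot n'^\top y\big)}{\|v_m\|^2}$$

has Hessian of norm at most $C$. At $x_{k,m}$ it has value zero and gradient $(-\mathrm iR\omega^kn',0)$. This gradient is within $(\pi+1)R/N\le C\ell$ of $\Gamma_k$.

Let $Q_k(x)=\langle\Gamma_k,x-x_{k,m}\rangle+\frac12\|x-x_{k,m}\|^2$. Fix a smooth cutoff $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. Define

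$$h_0(x)=\chi\Big(\frac{x-o_m}{2PR}\Big)Q(x)+\sum_{k=0}^{N-1}\chi\Big(\frac{4(x-x_{k,m})}\ell\Big)\big(Q_k(x)-Q(x)\big).$$

The supports in the sum have disjoint interiors. On each of them, $Q_k-Q$ and its first two derivatives are $O(\ell^2)$, $O(\ell)$ and $O(1)$, respectively. Hence

$$\|\nabla^2h_0\|\le C,\qquad|h_0|\le CR^2,\qquad h_0=Q_k\text{ near }x_{k,m}.$$

Set $h=(\beta_N/\beta)h_0$. If $\beta\ge C'/N$ for a large $C'$, then $h$ is $L$-smooth and $\sup F-\inf F\le CR^2$.

**Step 4: the orbit.** By (14), $\beta\nabla F(w_k)=w_k-w_{k+1}$, so the orbit is periodic. For large $A$,

$$\|\nabla F(w_k)\|=R|1-\omega|/\beta\ge4A/\beta_{\max}\ge2.$$

Near $w_k$, the map $T^m$ is affine with some Jacobian $J$. The MAML update there has derivative $I-\beta_NJ^\top J$, whose norm is below one for large $N$. The orbit is therefore attracting.

Finally, choose the largest $N$ with $CR^2\le\Delta$. Since $R^2=A^2N^{1/s}$, we have $N=\Theta(\Delta^s)$. ∎

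## F Proof of Theorem 4.10

**A bound on sublevel sets.** By (10), smoothness of $h_i$, and Assumption 4.3,

$$|F(w)-h(T^mw)|\le C(1+\|G(w)\|).$$

The map $T$ is onto because $\alpha\nabla f$ is a contraction. Choose $w'$ with $T^mw'=T^mw-G(w)/L$. Then $\|G(w')\|\le2\|G(w)\|$, and

$$\inf F\le F(w')\le F(w)-\frac{\|G(w)\|^2}{2L}+C(1+\|G(w)\|).$$

With (4), this shows that for $\Delta\ge1$,

$$F(w)\le F(w_0)\quad\Longrightarrow\quad\Lambda(w)\le C\sqrt\Delta.\tag{15}$$

**Upper bounds.** Take $\beta=c_0\Delta^{-s}$ with $c_0$ small. Suppose that $F(w)\le F(w_0)$ and that $g=\nabla F(w)$ has norm above $\epsilon$. It suffices to show that the next step decreases $F$ by at least $c\beta\epsilon^2$.

For $\theta<\pi/4$, this is (9). In any regime, if $\beta\Lambda(w)\le1$, then (5) gives a decrease of at least $\beta\|g\|^2/2$. By (15), this settles $\theta>\pi/4$.

It remains to treat $\theta=\pi/4$ with $\Lambda:=\Lambda(w)>1/\beta\ge1/c_0$. For small $c_0$, (4) and (6) show that $\Lambda$, $\|G\|$ and $\|g\|$ are comparable, with constants independent of $c_0$. For $0\le t\le\beta$, (5) and (7) give the two bounds

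$$\langle\nabla F(w-tg),g\rangle\ge(1-t\Lambda)\|g\|^2,\qquad\langle\nabla F(w-tg),g\rangle\ge-C\Lambda-C\beta\Lambda^2.$$

Integrate the first over $[0,1/\Lambda]$ and the second over $[1/\Lambda,\beta]$. This yields

$$F(w)-F(w-\beta g)\ge\Lambda\,(c-C\beta-C\beta^2\Lambda).$$

By (15), $\beta^2\Lambda\le Cc_0^2$. For small $c_0$, the decrease is at least $c\Lambda/2\ge1\ge\beta\epsilon^2$.

**The adaptive stepsize.** If $\theta<\pi/2$, (4) and (6) give $\Lambda(w)\le C(1+\|g\|)$. The stepsize $1/\Lambda(w)$ decreases $F$ by at least $\|g\|^2/(2\Lambda(w))\ge c\epsilon^2$.

**Lower bounds.** Take one task on $\mathbb R$ with $f(w)=\lambda w^2/2$, so that $F(w)=h(\kappa^mw)$.

If $\beta\ge\beta_{\max}$, use $h(u)=Lu^2/2$ and start at gap $\Delta$. Then $|w_k|$ never decreases, and the gradient norm stays above one for large $\Delta$. If $\theta\ge\pi/4$, Theorem 4.9 also excludes $C\Delta^{-s}\le\beta\le\beta_{\max}$. In every regime we may thus assume that $\beta\le C\Delta^{-s}$.

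Fix a smooth nondecreasing function $S$ that vanishes far to the left, has slope one on $[0,\infty)$, and satisfies $|S''|\le L\kappa^{2m}/2$. The choice $F=2\epsilon S$ corresponds to an $L$-smooth $h$. Start where $F(w_0)=\Delta$. For large $\Delta$ we have $w_0\ge\Delta/(4\epsilon)$. While $w_k\ge0$, the gradient is $2\epsilon$ and each step has length $2\epsilon\beta$. The number of iterations is therefore at least

$$\frac\Delta{8\beta\epsilon^2}\ge\frac{c\,\Delta^{1+s}}{\epsilon^2}.\qquad∎$$

## G Proof of Theorem 4.11

Replacing $f$ by $t^2f(\cdot/t)$ rescales all trajectories, preserves the Hessian interval, and divides the Lipschitz constant of the Hessian by $t$. Any finite Lipschitz constant therefore suffices. Planted functions are bounded below because $\lambda\ge0$.

**(a)** Choose $\pi/4<\psi<\min\{\theta,\pi/2\}$. On $\mathbb R^2$, let $f_0(x)=\frac\lambda2\|x\|^2-\langle e_1,x\rangle$. Its inner path $x_0=0,\dots,x_m$ consists of distinct points, and $G=\nabla f_0(x_m)=-\kappa^me_1$. Let $v$ be the vector obtained by turning $G$ through $\psi$ as in Lemma A.1(ii).

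Plant Hessians at $x_0,\dots,x_m$, using the interval $[\mu+\delta_\psi,L-\delta_\psi]$, so that the Jacobian $J$ at $0$ turns $v$ through a further $\psi$. Call the resulting loss $f_1$ and its objective $F_1$. Since $\pi/2<2\psi<\pi$,

$$\langle\nabla F_1(0),v\rangle=\langle G,Jv\rangle<0.$$

Hence $F_1(-\beta v)>F_1(0)$ for all small $\beta$.

For small $\beta$, the inner paths from $0$ and $-\beta v$ consist of $2m+2$ distinct points. Plant again at all of them, now using $[\mu,L]$, and choose the matrices at $x_0,\dots,x_{m-1}$ so that $\nabla F(0)=v$. Both paths are preserved. For a small enough planting radius, so is the strict inequality between their final values.

**(b)** Here necessarily $m\ge2$. On $\mathbb C$, take $\bar f(x)=a|x|^2/2$ with $\max\{\mu,0\}<a<L$. Let $w_k=e^{2\pi\mathrm ik/N}$. The inner points $(1-\alpha a)^jw_k$ are distinct. The final gradient $a(1-\alpha a)^mw_k$ makes the angle $\psi_N=\pi/2-\pi/N\le\theta$ with $w_k-w_{k+1}$.

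Plant the matrices of Lemma A.1(ii) along each inner path, and plant $LI$ at its endpoint. Then $(w_k)$ is an orbit for

$$\beta=\frac{b_N}{a(1-\alpha a)^m},\qquad b_N=\frac{2\sin(\pi/N)}{(\kappa\cos(\psi_N/m))^m}.$$

The sequence $Nb_N$ has a finite positive limit, and $a(1-\alpha a)^m$ ranges over a nontrivial interval of positive numbers. These stepsizes therefore include all sufficiently small $\beta$. Near each $w_k$, the update has derivative $I-\beta LJ^\top J$, so the orbit is attracting.

**(c)** Replacing $f$ by $\alpha f$, we may assume that $\alpha=1$ and $L\ge0.97$. Consider

$$f_0(x,y)=\tfrac14x|x|+\tfrac35xy.$$

Its gradient is $0.9$-Lipschitz. On the triangle with vertices $(0,0)$, $(1.2,1)$ and $(0,1)$, the first coordinate after a gradient step is $0.5x-0.6y\le0$. The gradient after that step is therefore

$$G_0(x,y)=(-0.61x+0.9y,\ 0.3x-0.36y).$$

This linear map is invertible and has curl $-0.6$. The triangle has area $0.6$, so the counterclockwise circulation of $G_0$ is $-0.36$.

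The norms of $G_0$ at the three vertices are at most $0$, $0.168$ and $0.97$. By convexity of the norm along each side,

$$\oint\|G_0\|\,\|d\gamma\|\le1.57(0.084)+1.2(0.569)+0.485<1.3.$$

Since $0.36/1.3>1/4$, we can cut off a small corner at the origin and obtain a simple closed polygon $\gamma$ on which $G_0\ne0$ and

$$-\oint\langle G_0,d\gamma\rangle\ge\tfrac14\oint\|G_0\|\,\|d\gamma\|.$$

Traverse it with speed $\|G_0\|/4$, and let $t_0$ be the period. Then

$$\int_0^{t_0}\|G_0+\dot\gamma\|^2dt\le\frac{15}{16}\int_0^{t_0}\|G_0\|^2dt.$$

Put $N=\lceil t_0/\beta\rceil$ and $\gamma_j=\gamma(jt_0/N)$. Since $15/16<0.97^2$, convergence of Riemann sums gives, for all small $\beta$,

$$\sum_{j=0}^{N-1}\Big\|G_0(\gamma_j)-\frac{\gamma_j-\gamma_{j+1}}\beta\Big\|^2\le L^2\sum_{j=0}^{N-1}\|G_0(\gamma_j)\|^2.\tag{16}$$

On $\mathbb R^{2N}$, let $\bar f$ be the sum of $N$ copies of $f_0$, one for each pair of coordinates. Set $w_k=(\gamma_k,\dots,\gamma_{k+N-1})$, with indices modulo $N$. For every $k$, (16) says that $(w_k-w_{k+1})/\beta$ lies in the ball of Lemma A.1(i) for the vector $G(w_k)$. It thus equals $(I-H_k)G(w_k)$ for an admissible $H_k$.

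The $2N$ points $w_k$ and $Tw_k$ are distinct. Indeed, $T$ is injective, all $x$-coordinates of $w_k$ are nonnegative, and some $x$-coordinate of $Tw_k$ is negative. Plant $H_k$ at $w_k$ and $LI$ at $Tw_k$. As in (b), this produces an attracting periodic orbit. ∎

## H Proof of Theorem 4.13

**(a)** The finite difference (3) equals

$$\frac12\int_{-1}^1\tilde\nabla^2f_i\big(w+trv/\|v\|\big)\,v\,dt.$$

Condition on the task and on $v$. The mean of this vector has norm at most $L\|v\|$ and is within $\rho r\|v\|/2$ of $\nabla^2f_i(w)v$. By Jensen's inequality, its variance is at most $\sigma_H^2\|v\|^2/D_h$.

The second-moment bound of Appendix D is thus unchanged. By (11), the bias increases by at most

$$\tfrac12\alpha\rho r\,\mathbb E\|v\|\le C\alpha\rho r(\|g\|+\sigma+\tilde\sigma).$$

Hence (12) holds with the new $\zeta$ and $b$, and the rest of that proof applies.

**(b)** Fix a smooth $\varphi$ supported in the ball of radius $1/2$ about $e_1$, with $\nabla\varphi(e_1)=2e_1$. Let $\eta=c\min\{L,\rho r\}$ and $\kappa_0=1-\alpha L/2$. Take three equally likely tasks

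$$f_i(w)=\tfrac L4\|w\|^2+\eta r^2\varphi(w/r)+\langle a_i,w\rangle,$$

$$a_1=\frac{\sigma\kappa_0}{2(\kappa_0-\alpha\eta)}e_1,\qquad a_2=\frac\sigma2e_2,\qquad a_3=-\frac\sigma2(e_1+e_2).$$

For a small absolute $c$, their common Hessian is $\rho$-Lipschitz with spectrum in $[L/4,3L/4]$, and $\|a_i\|\le\sigma$. The assumptions therefore hold.

At $w=0$, the adapted points $-\alpha a_i$ lie outside the support of $\varphi(\cdot/r)$, so $G_i=\kappa_0a_i$. Among the six points $\pm rG_i/\|G_i\|$, only $re_1$ lies in that support. The finite differences are consequently $(L/2+\eta)G_1$, $(L/2)G_2$ and $(L/2)G_3$. The mean HF-MAML direction is

$$\frac{\kappa_0}3\big[(\kappa_0-\alpha\eta)a_1+\kappa_0a_2+\kappa_0a_3\big]=0,$$

whereas

$$\|\nabla F(0)\|=\frac{\kappa_0^2}3\|a_1+a_2+a_3\|=\frac{\alpha\eta\kappa_0}3\|a_1\|\ge\frac{\alpha\eta\sigma}{12}.$$

The direction of each task is continuous near $0$. By the law of large numbers and induction on $k$, $\max_{k\le K}\|w_k\|\to0$ in probability as $B\to\infty$. Continuity of $\nabla F$ and Fatou's lemma finish the proof. ∎

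## References

Azagra, D., Le Gruyer, E., and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274.

Chayti, E. M. and Jaggi, M. (2024). A new first-order meta-learning algorithm with convergence guarantees. arXiv:2409.03682.

Fallah, A., Mokhtari, A., and Ozdaglar, A. (2020a). On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*. Theorem numbers refer to arXiv:1908.10400.

Fallah, A., Mokhtari, A., and Ozdaglar, A. (2020b). Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. *NeurIPS*.

Finn, C., Abbeel, P., and Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.

Finn, C., Rajeswaran, A., Kakade, S., and Levine, S. (2019). Online meta-learning. *ICML*.

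Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Ji, K., Yang, J., and Liang, Y. (2022). Theoretical convergence of multi-step model-agnostic meta-learning. *Journal of Machine Learning Research*, 23.

Li, H., Qian, J., Tian, Y., Rakhlin, A., and Jadbabaie, A. (2023). Convex and non-convex optimization under generalized smoothness. *NeurIPS*.

Mishchenko, K., Hanzely, S., and Richtárik, P. (2023). Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.

Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8.

Xu, R., Chen, L., and Karbasi, A. (2021). Meta learning in the continuous time limit. *AISTATS*.

Zhang, J., He, T., Sra, S., and Jadbabaie, A. (2020). Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*.
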